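# Cross-validation Can Destroy the Oracle Property of Penalized Generalized Estimating Equations: A Sharp Condition on the Working Correlation in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Wang, Zhou and Qu (2012) proved that SCAD-penalized generalized estimating equations (GEE) have the oracle property under any working correlation when the tuning parameter is deterministic. Their procedure chooses that parameter by K-fold cross-validation with the working independence loss. We determine how far the guarantee extends to this choice. Our setting is the Gaussian linear marginal model with fixed cluster size, bounded and well-conditioned covariates that give a unique root, balanced folds, strong signals and a fine tuning grid. There are $s=o(n^{1/3})$ relevant and $d\to\infty$ irrelevant covariates, with $s+d\le n/K$. Let $R_0$ and $\bar R$ be the true and the limiting working correlation. Selection is consistent on every such design if and only if $\log s=o(\log d)$, or $\bar R=I$, or $R_0=\alpha\bar R+\gamma\bar R^2$ with $\gamma\ge0$. In every other case, and for each $\delta>0$, we construct a design with at least $\min(s,d)^{1-\delta}$ false positives with probability tending to one. A second construction shows that the oracle normal limit fails for every $\bar R\ne I$, including the true correlation.

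**Key words:** cross-validation; diverging number of parameters; GEE; longitudinal data; misspecified working correlation; oracle property; SCAD.

## 1. Introduction

Longitudinal studies often record many candidate covariates, while little is known about the dependence within subjects. The GEE of Liang and Zeger (1986) suit this situation because the working correlation need not be correct. Wang, Zhou and Qu (2012), hereafter WZQ, carried this robustness over to high-dimensional variable selection. Using the SCAD penalty of Fan and Li (2001), they obtained a solution that selects the true model and has the normal limit of the oracle estimator, with up to order $n$ covariates.

Their theorem concerns a deterministic tuning parameter. Their numerical work uses K-fold cross-validation, which fits with the working correlation but scores predictions as if observations were independent. In their discussion they identify tuning as a possible obstacle to the oracle property. We ask for which working correlations the theorem extends to the cross-validated procedure.

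Earlier work does not answer this question. Johnson, Lin and Zeng (2008) and, in much greater generality, Gauss and Nagler (2026) proved oracle properties for penalized estimating equations with deterministic tuning. In fixed dimension, Shao (1993) and Zhang (1993) showed that common forms of cross-validation overfit with positive probability, and Wang, Li and Tsai (2007) proved the same for SCAD tuned by generalized cross-validation. Those failures arise by chance and involve no misspecification. In high dimension, Meinshausen (2007) conjectured that the cross-validated relaxed Lasso selects consistently. Feng and Yu (2019) proved a form of selection consistency when the training fraction tends to zero, and Chetverikov, Liao and Chernozhukov (2021) derived rates for the cross-validated Lasso. For clustered data, Xu and Huang (2012) and Hansen (2025) established the predictive optimality of leave-cluster-out cross-validation.

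We give two counterexamples in the Gaussian linear marginal model. In the first, a misspecified working correlation makes irrelevant covariates useful for prediction, and cross-validation selects a diverging number of them. A converse theorem shows that this construction covers exactly the correlations and growth rates for which selection can fail under our regularity conditions. For the exchangeable structure fitted by moments, and for AR-1 with at least three time points, every misspecification other than independence permits failure. In the second example, selection is consistent but one coefficient is biased on the scale of its standard error. This happens even with the true correlation.

Section 2 sets out the model, and Section 3 describes the procedure and the matrix condition that governs it. Section 4 states the theorems, Section 5 gives the constructions, and Section 6 discusses their scope. All proofs are in the Supplementary Materials at the end.

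## 2. Generalized estimating equations

### 2.1 *Notation and preliminaries*

For subjects $i=1,\dots,n$, let

$$Y_i=X_i\beta_0+\epsilon_i,\qquad \epsilon_i\ \text{independent}\ N_m(0,R_0),$$

where $X_i$ is a nonrandom $m\times p$ matrix. The cluster size $m$ and the positive definite correlation matrix $R_0$ are fixed. The support of $\beta_0$ is $\mathcal S=\{1,\dots,s\}$, with $s\ge1$. Its complement $\mathcal N$ has $d=p-s$ elements. We suppress the dependence of these quantities on $n$.

The estimated working correlation has a fixed positive definite limit $\bar R$. Put

$$W=\bar R^{-1},\qquad M=WR_0W,\qquad \Sigma_{\mathcal I}(A)=|\mathcal I|^{-1}\sum_{i\in\mathcal I}X_i^TAX_i$$

for a set $\mathcal I$ of subjects and an $m\times m$ matrix $A$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_0$ for the number of nonzero entries.

### 2.2 *The oracle property*

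Let $\mathcal T_0=\{1,\dots,n\}$. In this model, the oracle property in Theorem 1 of WZQ consists of

$$P\{\operatorname{supp}(\hat\beta)=\mathcal S\}\to1\tag{1}$$

and, for every sequence of unit vectors $x\in\mathbb R^s$,

$$\sqrt n\,x^T\{\Sigma_{\mathcal T_0}(M)_{\mathcal{SS}}\}^{-1/2}\,\Sigma_{\mathcal T_0}(W)_{\mathcal{SS}}\,(\hat\beta-\beta_0)_{\mathcal S}\to N(0,1)\quad\text{in distribution}.\tag{2}$$

## 3. Cross-validated penalized generalized estimating equations

### 3.1 *Methodology*

Fix $a>2$. The SCAD derivative is $q_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ for $x\ge0$. Let $\partial_\lambda(\beta)$ be the set of vectors $y$ with $y_j=q_\lambda(|\beta_j|)\operatorname{sign}(\beta_j)$ when $\beta_j\ne0$, and $|y_j|\le\lambda$ when $\beta_j=0$.

Fix $K\ge2$ and let $n$ be a multiple of $K$. The subjects are split into folds $\mathcal V_1,\dots,\mathcal V_K$ of equal size, with training sets $\mathcal T_k=\mathcal T_0\setminus\mathcal V_k$. For $k=0,\dots,K$, let $\hat W_k$ be a symmetric estimate of $W$ that is computed from $\mathcal T_k$ and does not depend on $\lambda$. The fit $\hat\beta^k(\lambda)$ solves

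$$|\mathcal T_k|^{-1}\sum_{i\in\mathcal T_k}X_i^T\hat W_k(Y_i-X_i\beta)\in\partial_\lambda(\beta).\tag{3}$$

This is the zero-crossing form of the penalized GEE. For a fixed positive definite matrix $L$, define

$$\mathrm{CV}(\lambda)=\sum_{k=1}^K\sum_{i\in\mathcal V_k}\{Y_i-X_i\hat\beta^k(\lambda)\}^TL\{Y_i-X_i\hat\beta^k(\lambda)\}.$$

The criterion of WZQ has $L=I$. Let $\hat\lambda$ be any measurable minimizer, either over $[0,\infty)$ or over the nonnegative multiples of a deterministic step of size $o(n^{-1/2})$. The final estimator is $\hat\beta=\hat\beta^0(\hat\lambda)$.

### 3.2 *A compatibility condition*

Selection is governed by the following condition.

**(C)** Either $L$ is a multiple of $\bar R^{-1}$, or $R_0=\alpha\bar R+\gamma\bar RL\bar R$ for some real $\alpha$ and some $\gamma\ge0$.

The second alternative is equivalent to $M=\alpha W+\gamma L$.

**Proposition 1:** *If (C) fails, there are $u,v\in\mathbb R^m$ with*

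$$u^TWu=v^TWv=1,\qquad u^TWv=0,\qquad (u^TLv)(u^TMv)<0.\tag{4}$$

*When $L=I$, condition (C) takes the following forms.*

*(1) Suppose $\bar R$ is exchangeable, with parameter equal to the average off-diagonal entry of $R_0$. Then (C) holds if and only if $\bar R=I$ or $\bar R=R_0$.*

*(2) The same equivalence holds if $\bar R$ is AR-1 and $m\ge3$.*

*(3) If $\bar R$ and $R_0$ are exchangeable with parameters $\rho$ and $\rho_0$, then (C) holds if and only if $\rho(\rho_0-\rho)\ge0$.*

An informal calculation explains the role of (4). Suppose a relevant covariate varies over time like $u$ and an irrelevant one like $v$. The estimation error of the first and the score $Z$ of the second have covariance proportional to $u^TMv$. By the identity of Stein (1981), adding the thresholded estimate $b(Z)$ changes the expected prediction loss by a multiple of

$$(v^TLv)\,E\,b(Z)^2+2(u^TLv)(u^TMv)\,E\,b'(Z).$$

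At a high threshold $t$, the first expectation is smaller than the second by a factor of order $t^2$. Any negative product in (4), however small, therefore makes a false positive helpful. The general idea that auxiliary variables can improve an inefficient regression estimator is old; see, for example, Cragg (1983).

## 4. Asymptotic theory for cross-validated penalized GEE

We treat the split as given and use the following conditions.

(B1) The entries of the $X_i$ are uniformly bounded.

(B2) The eigenvalues of each $\Sigma_{\mathcal V_k}(W)$ lie in a fixed interval $[c_*,c^*]$ with $c_*>1/(a-1)$.

(B3) For $A\in\{W,L,M\}$, the entries of $\Sigma_{\mathcal V_k}(A)-\Sigma_{\mathcal T_0}(A)$ are uniformly $O(\sqrt{\log n/n})$.

(B4) $\max_k\|\hat W_k-W\|=O_p(\sqrt{s/n})$.

(B5) $s^3=o(n)$, $d\to\infty$, $\|\beta_0\|_\infty=O(1)$, and $n\min_{j\le s}\beta_{0j}^2/(s+\log n)\to\infty$.

*Remark 1.* Conditions (B1) and (B4) correspond to (A1) and (A4) of WZQ, and the signal strength in (B5) is implied by their (A7). Condition (B2) strengthens their (A3). It implies $p\le mn$ and makes the solution of (3) unique with probability tending to one, so multiple roots play no part in the failures below.

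*Remark 2.* Suppose (B1) holds and the full sample satisfies the eigenvalue bounds in (B2). A uniformly random split then satisfies (B3) with probability tending to one, by the inequality of Hoeffding (1963) for sampling without replacement. If $p\log p=o(n)$, it also satisfies (B2) with adjusted constants. Indeed, by Tropp (2011, Theorem 2.2), the smallest eigenvalue in a fold falls below $1-\delta$ times its full-sample value with probability at most $p\exp(-c\delta^2n/p)$.

**Theorem 1:** *Suppose (C) fails. Let $s^3=o(n)$, $d\to\infty$, $p\le n/K$ and $\liminf\log s/\log d>0$, and fix $\delta\in(0,1)$. The model in Example 1 satisfies (B1) and (B5), and admits a split satisfying (B2) and (B3). For every such split, under (B4),*

$$P\{\|\hat\beta_{\mathcal N}\|_0\ge\min(s,d)^{1-\delta}\}\to1.$$

The next result shows that the hypotheses on the correlations and on $\log s/\log d$ are both needed.

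**Theorem 2:** *Assume (B1)–(B5). If (C) holds, or if $\log s=o(\log d)$, then $\hat\beta$ satisfies (1).*

Applying Theorem 1 along a subsequence gives an exact characterization.

**Corollary 1:** *Fix sequences with $s^3=o(n)$, $d\to\infty$ and $s+d\le n/K$. Property (1) holds for all models and splits of these dimensions satisfying (B1)–(B5) if and only if (C) holds or $\log s=o(\log d)$.*

The true correlation always satisfies (C), but it does not protect (2). Let $T_n$ be the left side of (2) when $x$ is the first coordinate vector.

**Theorem 3:** *Suppose $L$ is not a multiple of $W$. Let $s^3=o(n)$, $d\to\infty$ and $p\le n/K$. The model in Example 2 satisfies (B1) and (B5), and admits a split satisfying (B2) and (B3). For every such split, under (B4):*

*(1) $\hat\beta$ is selection consistent.*

*(2) $\limsup E\arctan T_n<0$. In particular, $T_n$ has no centered normal limit.*

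*(3) If $\bar R=R_0$, $L=I$, and $R_0$ has condition number $\kappa\ge2$, then*

$$\liminf P(T_n\le-\sqrt\kappa)\ge c_0,$$

*where $c_0>0$ depends only on $a$, $K$, $c_*$ and $c^*$.*

*Remark 3.* Part (3) gives $\liminf ET_n^2\ge c_0\kappa$. On the same scale, the oracle GEE has asymptotic variance one, and the oracle working independence estimator has variance $(1+\kappa)^2/(4\kappa)$. Up to a constant factor, cross-validation therefore forfeits the whole gain from knowing the correlation.

## 5. Examples

Put $N=n/K$. For $1\le i\le N$, let $\phi_1(i)=1$ and

$$\phi_l(i)=\sqrt2\cos\{\pi(l-1)(i-1/2)/N\},\qquad 2\le l\le N.$$

Extend these functions to $1\le i\le n$ with period $N$. They are bounded, and they are orthonormal under averaging over each period. In both examples, $\beta_{01}=1$ and $\beta_{0j}=3$ for $2\le j\le s$.

*Example 1.* Take $u,v$ from (4) and put $r=\min(s,d)$. Choose a constant $\mu\ge1$ such that $d\le r^{\mu^2\delta/10}$ for large $n$. The columns of $X_i$ are:

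- the relevant columns $u\phi_l(i)$, for $1\le l\le s$;
- the *paired* irrelevant columns $\mu v\phi_l(i)$, for $1\le l\le r$;
- the remaining irrelevant columns $v\phi_l(i)$, for $s<l\le p-r$.

*Example 2.* Choose $u$ such that $u^TWu=1$ and $Lu$ is not parallel to $Wu$. For part (3) of Theorem 3, take $u$ proportional to the sum of unit eigenvectors for the largest and smallest eigenvalues of $R_0$. The columns of $X_i$ are $u\phi_l(i)$, for $1\le l\le p$.

In both examples $\Sigma_{\mathcal T_0}(W)$ is diagonal, with bounded diagonal entries that are at least one. Taking the $K$ periods as folds gives (B2) and (B3). Remark 2 covers random folds when $p\log p=o(n)$.

All of conditions (A1)–(A7) of WZQ hold if, for instance, $p=n/K$, $s=\lfloor n^{1/5}\rfloor$ and $\lambda_n=1/\log n$. The failures are thus due to the choice of tuning parameter.

## 6. Discussions

With a deterministic tuning parameter, the working correlation affects only the limiting variance. Under cross-validation it also determines whether selection is reliable. By Theorem 2, scoring the validation data with $L=\bar R^{-1}$ gives selection consistency for every $R_0$ under (B1)–(B5).

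The counterexamples are worst-case and asymptotic. Theorem 1 requires a growing true model, so it does not account for the overfitting in the simulations of WZQ, where $s\le4$. Theorem 3 uses a grid that is finer than $n^{-1/2}$ and reaches the values at which the weakest signal begins to shrink. Since the Gaussian linear model is a special case of their framework, both examples limit any extension of their general theorem. We have proved the converse only for that model and under (B2). Discrete responses and equations with several roots remain open.

## Supplementary Materials

We abbreviate "with probability tending to one" as whp. The positive constants $c,C$ do not depend on $n$ or the tuning parameter, and may change between occurrences.

Let $g$ be a Gaussian vector whose covariance has bounded norm. We use the Poincaré inequality $\operatorname{Var}\psi(g)\le CE\|\nabla\psi(g)\|^2$. For 1-Lipschitz $\psi$, we also use $P\{|\psi(g)-E\psi(g)|>x\}\le2e^{-cx^2}$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6). For $Z\sim N(0,\sigma^2)$ with $c\le\sigma\le C$, and for $t\ge-1$,

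$$P(|Z|>t)\asymp\frac{e^{-t^2/2\sigma^2}}{2+t},\qquad E(|Z|-t)_+^2\asymp\frac{e^{-t^2/2\sigma^2}}{(2+t)^3}.\tag{5}$$

### S.1 *Proof of Proposition 1*

Write $A[x]=x^TAx$. Suppose $L$ is not a multiple of $W$ and no pair satisfies (4). We show that (C) holds. For $x,y$ on the ellipsoid $W[\cdot]=1$, the vectors $x+y$ and $x-y$ are $W$-orthogonal. Hence

$$(L[x]-L[y])(M[x]-M[y])\ge0.\tag{6}$$

Let $x_1$ and $x_2$ maximize and minimize $L[\cdot]$ on the ellipsoid. They are generalized eigenvectors with distinct eigenvalues, so they are orthogonal for both $W$ and $L$. Along the curve $x=\cos(\varphi/2)x_1+\sin(\varphi/2)x_2$,

$$L[x]=l_0+l_1\cos\varphi,\qquad M[x]=m_0+m_1\cos\varphi+m_2\sin\varphi,\qquad l_1>0.$$

By (6), the product of the derivatives is nonnegative, so $\sin\varphi\,(m_1\sin\varphi-m_2\cos\varphi)\ge0$ for all $\varphi$. This forces $m_2=0$ and $m_1\ge0$. Thus $M[x]=\alpha+\gamma L[x]$ on the curve, with $\gamma\ge0$.

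Now take $y$ on the ellipsoid with $L[y]$ strictly between its extremes. Apply (6) to points of the curve at which $L[x]$ approaches $L[y]$ from either side. This gives $M[y]=\alpha+\gamma L[y]$. Such $y$ are dense, so $M=\alpha W+\gamma L$.

For (1), the matrix $\alpha\bar R+\gamma\bar R^2$ is exchangeable, and an exchangeable $R_0$ equals $\bar R$. For (2), if $\rho\ne0$ then $(\bar R^2)_{22}-(\bar R^2)_{11}=\rho^2-\rho^{2m-2}>0$. The unit diagonal of $R_0$ then forces $\gamma=0$ and $\alpha=1$. For (3) with $\rho\neq0$, the two common eigenspaces determine $\alpha$ and $\gamma$ uniquely, and

$$\gamma m\rho=\frac{1+(m-1)\rho_0}{1+(m-1)\rho}-\frac{1-\rho_0}{1-\rho}.$$

The right side has the sign of $\rho_0-\rho$. ∎

### S.2 *The solution map*

For real $t$, put $D(z,t)=\{\sum_j(|z_j|-t)_+^2\}^{1/2}$. The convexity and piecewise linearity used below are standard; see Zhang (2010).

**Lemma 1:** *Let $G,G'$ be symmetric, with eigenvalues in a fixed compact subset of $(1/(a-1),\infty)$. For $t\ge0$, the inclusion $z-Gb\in\partial_t(b)$ has a unique solution $b=b(z,t;G)$, which is odd in $z$.*

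*(a) If $b'=b(z',t';G')$ and $\mathcal A$ is the union of the two supports, then*

$$\|b-b'\|\le C\|\{z-z'-(G-G')b'\}_{\mathcal A}\|+C|\mathcal A|^{1/2}|t-t'|.$$

*(b) $cD(z,t)\le\|b\|\le CD(z,t)$.*

*(c) $\|b\|_0\le Cx^{-2}D(z,t-x)^2$ for every $x>0$.*

*(d) For almost every $z$, the Jacobian $\partial b/\partial z$ is symmetric and positive semidefinite. For almost every $t$, $\|\partial b/\partial t\|\le C\|b\|_0^{1/2}$.*

*Proof.* The SCAD penalty becomes convex when $\|b\|^2/\{2(a-1)\}$ is added. The inclusion is therefore the optimality condition of a strongly convex function, and

$$(b-b')^T(y-y'')\ge-\|b-b'\|^2/(a-1)\quad\text{for } y\in\partial_t(b),\ y''\in\partial_t(b').$$

Take $y=z-Gb$. Since $q_t$ is 2-Lipschitz in $t$, we can choose $y''$ within $2|t-t'|$ of $z'-G'b'$ in each coordinate. Rearranging gives (a).

For the upper bound in (b), apply (a) with $z'$ equal to $z$ clipped to $[-t,t]$, so that $b'=0$. The lower bound follows from $|z_j|-t\le|(Gb)_j|$.

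If $b_j\ne0$, the inequality $q_t(|b_j|)\ge t-|b_j|$ gives

$$x\le(|z_j|-t+x)_++|b_j|+|(Gb)_j|.$$

Squaring, summing and using (b) proves (c).

Finally, fix the support $\mathcal A$, the signs, and the linear piece of $q_t$ for each coordinate. This defines one of finitely many convex regions of $(z,t)$. On that region $b_{\mathcal A}=(G_{\mathcal{AA}}-E)^{-1}(z_{\mathcal A}-tw)$, where $E$ is diagonal with entries $0$ or $1/(a-1)$, and $\|w\|_\infty\le2$. This proves (d). ∎

### S.3 *Reduction of the cross-validation curve*

Rescale by $\theta=\sqrt n\beta$ and $t=\sqrt n\lambda$, and write $\hat t=\sqrt n\hat\lambda$. Define

$$H^k=\Sigma_{\mathcal T_k}(W),\qquad B^k=\Sigma_{\mathcal V_k}(L),$$

$$\xi^k=\frac{\sqrt n}{|\mathcal T_k|}\sum_{i\in\mathcal T_k}X_i^TW\epsilon_i,\qquad \eta^k=\frac{\sqrt n}{|\mathcal V_k|}\sum_{i\in\mathcal V_k}X_i^TL\epsilon_i.$$

Training quantities are defined for $k\ge0$ and validation quantities for $k\ge1$. Omitting $k$, put

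$$\omega=\begin{pmatrix}H_{\mathcal{SS}}^{-1}\xi_{\mathcal S}\\0\end{pmatrix},\qquad Q=\begin{pmatrix}-H_{\mathcal{SS}}^{-1}H_{\mathcal{SN}}\\I_d\end{pmatrix},$$

$$G=Q^THQ,\qquad Z=Q^T\xi,\qquad b(t)=b(Z,t;G).$$

Here $\omega$ is the oracle estimation error, and $Z$ contains the irrelevant scores at the oracle fit. A hat on any of these training quantities means that $\hat W_k$ replaces $W$. Also put

$$V=Q^T\{\eta-\Sigma_{\mathcal T_k}(L)\omega\},\qquad \hat V=\hat Q^T(\eta-B\hat\omega).$$

The eigenvalues of $H$ and of its Schur complement $G$ lie in $[c_*,c^*]$. Those of $Q^TBQ$ and $\operatorname{Cov}(Z)$ lie in $[c,C]$. The vectors $\xi,\eta,\omega,Z,V$ are jointly centered Gaussian, with bounded covariance norms. With $\nu=K/(K-1)$, for $k\ge1$,

$$\Gamma:=EZV^T=-\nu\,Q^T\Sigma_{\mathcal T_k}(M)_{\cdot\mathcal S}\,H_{\mathcal{SS}}^{-1}\,\Sigma_{\mathcal T_k}(L)_{\mathcal S\cdot}\,Q.\tag{7}$$

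*Perturbation bounds.* By (B4), the norms of $\hat H-H$, $\hat Q-Q$ and $\hat G-G$ are $O_p(\sqrt{s/n})$. Thus Lemma 1 applies to $\hat H$ and $\hat G$ whp. With $\zeta=n^{-1/7}$, we claim that whp

$$\|\hat\omega-\omega\|+\|\hat Z-Z\|_\infty+\|\hat V-V\|_\infty\le\zeta.\tag{8}$$

The vector $\hat\xi-\xi$ is a combination of $m^2$ centered Gaussian vectors of bounded covariance norm, with coefficients $O_p(\sqrt{s/n})$. Only the first $s$ rows of $\hat Q-Q$ are nonzero. These facts bound the first two terms of (8) by $O_p(s\log n/\sqrt n)$. They give the same bound for the first two terms of

$$\hat V-V=(\hat Q-Q)^T(\eta-B\hat\omega)-Q^TB(\hat\omega-\omega)-Q^T\{B-\Sigma_{\mathcal T_k}(L)\}\omega.$$

Each column $Q_j$ has $\ell_1$ norm $O(\sqrt s)$. By (B3), each coordinate of the last term is centered Gaussian with variance $O(s^2\log n/n)$. Its maximum is therefore also $O_p(s\log n/\sqrt n)=o_p(\zeta)$, which proves (8).

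*The irrelevant scores.* The vector $Q_j^k-Q_j^0$ is supported on $\mathcal S$, where it equals $-(H^k_{\mathcal{SS}})^{-1}\{(H^k-H^0)Q_j^0\}_{\mathcal S}$. Put $\sigma_j^2=\operatorname{Var}Z_j^0$. Then (B3) gives, uniformly in $j$ and for $k\ge1$,

$$\|Q_j^k-Q_j^0\|=O(\zeta),\qquad \operatorname{Var}Z_j^k=\nu\sigma_j^2+O(\zeta).\tag{9}$$

Define the strictly decreasing function

$$f(t)=(2+t)^{-3}\sum_{j=1}^d\exp\{-t^2/(2\nu\sigma_j^2)\},\qquad t\ge0.$$

Take $\tau=C\sqrt{\log n}$, with $C$ so large that $f(\tau)\le1$ and, whp, all entries of all $Z^k$ and $V^k$ are at most $\tau-1$ in magnitude. By (5) and (9), for $k\ge1$,

$$ED(Z^k,t-x)^2\asymp f(t),\qquad 0\le t\le\tau,\quad 0\le x\le(2+t)^{-1}.\tag{10}$$

The function $D$ is 1-Lipschitz in $z$, so $\operatorname{Var}D(Z,t)\le C$. It is also nonincreasing and $\sqrt d$-Lipschitz in $t$. Gaussian concentration on a $d^{-1}$-net of $[-1,d]$ therefore gives, whp,

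$$\sup_{t\ge-1}\big|D(Z,t)-\{ED(Z,t)^2\}^{1/2}\big|\le C\sqrt{\log d}.\tag{11}$$

*The criterion.* Let $\Delta^k(t)=\hat\theta^k(t)-\theta_0$. Up to a positive factor and a term free of $t$, CV equals

$$\sum_{k=1}^K\{(\Delta^k)^TB^k\Delta^k-2(\Delta^k)^T\eta^k\}.\tag{12}$$

Let $\mathcal E(t)$ be (12) minus its value at the oracle fits $\Delta^k=\hat\omega^k$. We approximate $\mathcal E$ by $F=\sum_{k=1}^KF_k$, where in fold $k$

$$F_k(t)=b(t)^TQ^TBQ\,b(t)-2b(t)^TV.$$

Put $\theta_*=\min_{j\le s}|\theta_{0j}|$, $t^+=\theta_*/(2a)$ and $\psi_n=\sqrt{s+\log n}$. By (B5), $t^+/\psi_n\to\infty$.

**Lemma 2:** *Under (B1)–(B5), the following hold whp.*

*(a) For all $k\ge0$ and $t\le t^+$, $\Delta^k(t)=\hat\omega^k+\hat Q^k\hat b^k(t)$, and every relevant coefficient is nonzero. In particular, $\mathcal E=0$ on $[\tau,t^+]$.*

*(b) For $k\ge1$ and $t\le\tau$, the quantities $\|b(t)\|_0$, $\|b(t)\|_1$ and $\|b(t)\|^2$ are at most $\bar f(t)=C\log n\,\{f(t)+\log d\}$. Moreover,*

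$$|\mathcal E(t)-F(t)|\le n^{-1/8}\{f(t)+1\}.$$

*(c) $\hat t\le4t^+$. If $\hat t\ge\tau$, then $\operatorname{supp}(\hat\beta)=\mathcal S$.*

*Proof.* (a) At $\theta_0+\hat\omega+\hat Q\hat b$, the rescaled estimating function vanishes on $\mathcal S$ and equals $\hat Z-\hat G\hat b$ on $\mathcal N$. This point therefore solves (3) if its first $s$ coordinates exceed $\theta_*/2\ge at$ in magnitude.

Each coordinate of $Qb(t)$ is an odd Lipschitz function of $Z$, and so has mean zero. It is $C\sqrt d$-Lipschitz in $t$ and vanishes for $t\geq\tau$ whp. Concentration on an $n^{-1}$-net of $[0,\tau]$ gives $\sup_t\|Qb(t)\|_\infty=O_p(\sqrt{\log n})$.

Since $p\le mn$, we have $\|\hat Z\|=O_p(\sqrt n)$ and $\|\hat Z-Z\|=O_p(\sqrt s)$. Lemma 1 then gives $\sup_t\|\hat Q\hat b-Qb\|=O_p(\sqrt s)$. Also $\|\hat\omega\|=O_p(\sqrt s)$. Every coordinate is thus within $O_p(\psi_n)=o_p(\theta_*)$ of its true value, uniformly in $t$. For $t\ge\tau$, (8) gives $\hat b=0$.

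(b) Take $x=(2+\tau)^{-1}$. By (8), $D(\hat Z,t-x/2)\le D(Z,t-x)$. Lemma 1(b,c), (10) and (11) give the stated bounds for both $b$ and $\hat b$. Lemma 1(a) then gives $\|\hat b-b\|\le C\zeta\bar f^{1/2}$. By part (a), fold $k$ contributes $\hat b^T\hat Q^TB\hat Q\hat b-2\hat b^T\hat V$ to $\mathcal E$. By (8) and $\|V\|_\infty\le\tau$, this differs from $F_k$ by at most $C\zeta\tau\bar f$, which suffices.

(c) Condition on the data in $\mathcal T_k$. Whp, the path $\hat\theta^k(t)=b(\hat\xi+\hat H\theta_0,t;\hat H)$ is $C\sqrt p$-Lipschitz and vanishes for $t\ge Cn$. The vector $\eta^k$ is independent of this path and has norm at most $C\sqrt n$ whp. A union bound on an $n^{-1}$-net gives, whp,

$$|\Delta^k(t)^T\eta^k|\le C\sqrt{\log n}\,\|\Delta^k(t)\|+C\quad\text{for all }t.$$

By (a), $\mathcal E(\hat t)\le0$. The oracle value of (12) is $O_p(s)$, so $\|\Delta^k(\hat t)\|=O_p(\psi_n)$ for $k\ge1$. The relevant coordinates of the training fits are therefore nonzero whp. Their equations, together with the Lipschitz property of $q_t$, give

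$$\|q_{\hat t}(|\theta_{0\mathcal S}|)\|=O_p(\psi_n).\tag{13}$$

If $t\ge4t^+$, then $q_t(\theta_*)\ge\theta_*/a$. Hence $\hat t\le4t^+$ whp.

The support claim follows from (a) when $\tau\le\hat t\le t^+$. Suppose $\hat t>t^+$, and solve the full-sample inclusions on $\mathcal S$ with the other coordinates set to zero. The vector $\theta_{0\mathcal S}$ solves the same system with $\hat\xi_{\mathcal S}$ replaced by $q_{\hat t}(|\theta_{0\mathcal S}|)\operatorname{sign}(\theta_{0\mathcal S})$. By Lemma 1(a) and (13), the restricted solution is within $O_p(\psi_n)$ of $\theta_{0\mathcal S}$. Its scores on $\mathcal N$ are uniformly $O_p(\psi_n)$, and hence smaller than $t^+$ whp. It is therefore the unique full solution, and its support is $\mathcal S$. ∎

### S.4 *Proof of Theorem 2*

The next lemma uses the Gaussian change of variables formula, the finite-dimensional case of the transformation studied by Ramer (1974).

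**Lemma 3:** *Let $U$ be centered and jointly Gaussian with $Z$, with bounded covariance norm. Suppose $EZU^T$ is symmetric and negative semidefinite. For each sufficiently small constant $h>0$, whp,*

$$b(t)^TU\le Ch\|b(t)\|^2+Ch^{-1}\log d\quad\text{for all }t\ge0.$$

*Proof.* Write $Z=A_1g$ and $U=A_2g$, with $g$ standard normal. For fixed $t$, define

$$\Phi(g)=g-hA_2^Tb(A_1g,t;G).$$

For small $h$ this is the identity plus a contraction, so it is injective. Let $J$ be the Jacobian in Lemma 1(d). Almost everywhere,

$$\det\nabla\Phi=\det\{I-hJ^{1/2}(EZU^T)J^{1/2}\}\ge1.$$

With $\varphi$ the standard normal density, a change of variables yields

$$1\ge\int\varphi\{\Phi(g)\}\,dg=E\exp\{h\,b^TU-h^2\|A_2^Tb\|^2/2\}.$$

Thus $b^TU\le Ch\|b\|^2+3h^{-1}\log d$, except with probability $d^{-3}$. Take a union bound over a $d^{-1}$-net of $[0,d]$. Between net points $b$ changes by at most $Cd^{-1/2}$, and $\|U\|\le C\sqrt d$ whp. For $t>d$, $b(t)=0$ whp. ∎

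Suppose (C) holds, and recall that $Q^TH_{\cdot\mathcal S}=0$. If $L$ is a multiple of $W$, then (7) gives $\Gamma=0$. If $M=\alpha W+\gamma L$, it gives

$$\Gamma=-\nu\gamma\,PH_{\mathcal{SS}}^{-1}P^T,\qquad P=Q^T\Sigma_{\mathcal T_k}(L)_{\cdot\mathcal S}.$$

In either case Lemma 3 applies with $U=V$. Taking $h$ small, we obtain $F_k(t)\ge c\|b(t)\|^2-C\log d$ for all $t$, whp.

Suppose instead that $\log s=o(\log d)$. Apply Lemma 3 to $U=Q^T\eta$, which is independent of $Z$. Since $\|V-U\|=O_p(\sqrt s)$, the same lower bound holds with an additional term $-O_p(s)$.

Fix $\delta\in(0,1/2)$. In both cases, Lemma 1(b), (10), (11) and Lemma 2(b) show that whp

$$\mathcal E(t)\ge cf(t)-d^{\delta/2}\quad\text{for all }t\le\tau.$$

Define $t_*$ by $f(t_*)=d^\delta$. Since $\mathcal E(\hat t)\le0$, we have $\hat t\ge t_*$ whp. Also $t_*^2\ge c\log d$, with $c$ independent of $\delta$.

The full-sample scores have smaller variance than the training scores. Since $1-1/\nu=1/K$,

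$$P(\|Z^0\|_\infty>t_*-1)\le2\sum_je^{-(t_*-1)^2/2\sigma_j^2}\le2(2+t_*)^3e^{Ct_*-ct_*^2}d^\delta.$$

This tends to zero when $\delta$ is small enough. By (8), whp $\hat b^0(t)=0$ for all $t\ge t_*$. Lemma 2(a,c) completes the proof. ∎

### S.5 *Large tuning parameters in the examples*

**Lemma 4:** *In either example, under (B2)–(B4), whp for all $t\in[t^+,4t^+]$,*

$$\Delta^k_1(t)=\hat\omega_1^k-h_k(t)\quad(0\le k\le K),\qquad \mathcal E(t)=\sum_{k=1}^K\{\ell_kh_k(t)^2+2U_kh_k(t)\}.$$

*Here $h_k\ge0$, and the coefficients $\ell_k=u^TLu+o_p(1)$ and $U_k=\eta_1^k-(u^TLu)\omega_1^k+o_p(1)$ are free of $t$. Uniformly in $t$,*

$$|h_k(t)-h_0(t)|\le C|\hat\omega_1^k-\hat\omega_1^0|+o_p(1)h_0(t).\tag{14}$$

*The function $h_0$ is $C$-Lipschitz, with $h_0(t^+)=0$ and $h_0(4t^+)\ge c\sqrt n$.*

*Proof.* Let $e_1$ be the first coordinate vector. Let $w^k$ be the vector supported on $\mathcal S$ with $w_1^k=1$ and $(\hat H^kw^k)_{\mathcal S}=g_ke_1$ for a scalar $g_k$. The matrix $H^0$ is diagonal with $H^0_{\mathcal{SS}}=I$. Conditions (B3) and (B4) therefore give

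$$\|w^k-e_1\|=O_p(\sqrt{s\log n/n}),\qquad g_k=1+o_p(1),\qquad \|(\hat H^kw^k)_{\mathcal N}\|_\infty=o_p(1).$$

By Lemma 1, there is a unique $h_k$ with $g_kh_k\in\partial_t(\theta_{01}+\hat\omega_1^k-h_k)$. Since $\theta_{01}+\hat\omega_1^k>0$ whp, it satisfies $0\le h_k\le t/g_k$.

Consider the point $\theta_0+\hat\omega^k-h_kw^k$. Its first inclusion holds by construction. Its other relevant coordinates have zero scores and exceed $2\theta_*\ge at$. Its irrelevant scores are at most $\tau+o_p(t)<t$ in magnitude. It is therefore the solution of (3).

Substitution in (12) gives $\ell_k=(w^k)^TB^kw^k$ and $U_k=(w^k)^T(\eta^k-B^k\hat\omega^k)$. The stated approximations follow from (B3), (8) and $s^2\log n=o(n)$. Lemma 1(a) gives (14) and the Lipschitz property. The values of $h_0$ at the endpoints follow from the formula for $q_t$ and $\theta_*=\sqrt n$. ∎

### S.6 *Proof of Theorem 1*

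Put $\delta_1=\delta/5$ and $\sigma^2=v^TMv$. Then $\sigma_j=\mu\sigma$ for paired columns, and $\sigma_j=\sigma$ for the other irrelevant columns. Choose an admissible tuning value

$$t_1=\mu\sigma\sqrt{2\nu\delta_1\log r}+o(1),$$

and put $t_2=\sqrt2\,t_1$. By the choice of $\mu$, the unpaired columns contribute $o(1)$ to the sum defining $f$ when $t\ge t_1$. Hence

$$f(t_1)=r^{1-\delta_1+o(1)},\qquad f(t_2),\ f(t_2-1)=r^{1-2\delta_1+o(1)}.$$

In particular, $t_2<\tau$.

*Step 1: the criterion is very negative at $t_1$.* Fix $k\ge1$ and let $\tilde b=b(Z^k,t_1;G^0)$. Since $G^0$ is diagonal, $\tilde b_j$ is a function of $Z_j$ alone. Its derivative is zero on $|Z_j|<t_1$ and lies in $[c,C]$ almost everywhere else.

By (7), (9) and (B3), uniformly over the paired columns,

$$\Gamma_{jj}=-\nu\mu^2(u^TLv)(u^TMv)+o(1)\ge c.$$

By (5), the probabilities $P(|Z_j|>t_1)$ sum to order $t_1^2f(t_1)$ over the paired columns, and to $o(1)$ over the others. Stein's identity and the Poincaré inequality give

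$$E\,\tilde b^TV=\sum_j\Gamma_{jj}\,E\frac{\partial\tilde b_j}{\partial Z_j}\ge ct_1^2f(t_1),$$

$$\operatorname{Var}(\tilde b^TV)\le C\sum_jE\{\tilde b_j^2+V_j^21(|Z_j|>t_1)\}\le Ct_1^4f(t_1).$$

The last inequality follows by regressing $V_j$ on $Z_j$. Since $f(t_1)\to\infty$, we have $\tilde b^TV\ge ct_1^2f(t_1)$ whp.

We now replace $\tilde b$ by $b(t_1)$. Because $H^0_{\mathcal{SN}}=0$, the entries of $G^k-G^0$ are $O(\sqrt{\log n/n})$. As in Lemma 2(b), the union $\mathcal A$ of the two supports has size at most $Cf(t_1)\log n\le Cs\log n$. Lemma 1(a) gives, whp,

$$\|b(t_1)-\tilde b\|\le C|\mathcal A|\sqrt{\log n/n}\,\|\tilde b\|\le\zeta f(t_1)^{1/2}.$$

The replacement therefore changes $\tilde b^TV$ by at most $\zeta\tau\{|\mathcal A|f(t_1)\}^{1/2}=o\{f(t_1)\}$. The quadratic part of $F_k(t_1)$ is at most $Cf(t_1)$. Since $t_1\to\infty$, Lemma 2(b) yields

$$\mathcal E(t_1)\le-f(t_1)\quad\text{whp}.$$

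*Step 2: no value above $t_2$ does as well.* For $t\ge t_2$, Lemma 1(b,c) gives $\|b(t)\|_1\le CD(Z,t_2-1)^2$. Also $\|V\|_\infty=O_p(\sqrt{\log d})$ and $\log d=O(\log r)$. By (10) and Lemma 2(b), whp

$$\inf_{t_2\le t\le\tau}\mathcal E(t)\ge-r^{1-3\delta_1/2}.$$

On $[\tau,t^+]$ we have $\mathcal E=0$. On $[t^+,4t^+]$, Lemma 4 gives $\mathcal E\ge-\sum_kU_k^2/\ell_k=-O_p(1)$. Step 1 and Lemma 2(c) now imply that $\hat t<t_2$ whp.

*Step 3: the final fit has many false positives.* By (5) and $\nu\le2$,

$$ED(Z^0,t_2+1)^2\ge r^{1-4\delta_1+o(1)},$$

and the variance of $D$ is bounded. Apply Lemma 1(b), and then Lemma 1(a) with $z'=0$. Whp,

$$cD(Z^0,t_2+1)^2\le\|\hat b^0(\hat t)\|^2\le C\|\hat b^0(\hat t)\|_0\,\|\hat Z^0\|_\infty^2.$$

Since $\|\hat Z^0\|_\infty^2=O_p(\log r)$, we obtain $\|\hat b^0(\hat t)\|_0\ge r^{1-5\delta_1}$ whp. By Lemma 2(a), the left side is the number of false positives. ∎

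### S.7 *Proof of Theorem 3*

Rescale $L$ so that $u^TLu=1$, which does not change $\hat\lambda$. In Example 2 we then have $\Sigma_{\mathcal I}(L)=\Sigma_{\mathcal I}(W)$ for every $\mathcal I$. Thus $V=Q^T\eta$ and $\Gamma=0$. The proof of Theorem 2 applies and gives part (1).

Put $\sigma^2=\operatorname{Var}(u^TW\epsilon_i)$ and $\sigma_L^2=\operatorname{Var}(u^TL\epsilon_i)$, so that $T_n=\Delta_1^0(\hat t)/\sigma$. For the rest of the proof, $c$, $C$ and the constants in the $O(x)$ and $O(xy)$ terms depend only on $a,K,c_*,c^*$ and $\sigma$.

*Step 1: isolate one component of the validation noise.* Since $Lu$ and $Wu$ are not parallel, we can write

$$u^TL\epsilon_i=\varrho\,u^TW\epsilon_i+\varsigma z_i,\qquad\varsigma>0,$$

where the $z_i$ are independent standard normal variables, independent of all $u^TW\epsilon_i$. Let $\chi=n^{-1/2}\sum_iz_i$. Define $\tilde\eta$, $\tilde V$ and $\tilde F$ by replacing each $z_i$ with $z_i-n^{-1/2}\chi$.

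The standard normal variable $\chi$ is independent of the collection of all $\xi^k$ and $\tilde\eta^k$, and

$$\eta^k=\tilde\eta^k+\varsigma\chi B^ke_1.$$

The vector $Q^TBe_1=Q^T(B-H)e_1$ has entries $O(\sqrt{s\log n/n})$, so $\|V-\tilde V\|_\infty\le\zeta$ whp. Lemma 2(b) gives, whp,

$$|\mathcal E(t)-\tilde F(t)|\le2n^{-1/8}\{f(t)+1\}\quad\text{for all }t\le\tau.\tag{15}$$

*Step 2: small tuning values give only a bounded gain.* We show that, for $x\ge1$,

$$\limsup P\Big[\inf_{t\le\tau}\{\tilde F(t)-cf(t)\}<-x^2\Big]\le C(1+\sigma_L)/x.\tag{16}$$

In each fold, $\tilde V$ is independent of $Z$ and has covariance norm at most $C\sigma_L^2$. Lemma 1(c,d) and (10) give $E\|\partial b/\partial t\|\le C(2+t)f(t)^{1/2}$. Direct differentiation gives $-f'/f\ge c(2+t)$. Therefore

$$E\sup_{t'\le t\le\tau}|\{b(t)-b(\tau)\}^T\tilde V|\le C\sigma_L\int_{t'}^\tau(2+t)f(t)^{1/2}dt\le C\sigma_Lf(t')^{1/2}.\tag{17}$$

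Work on the event $b(\tau)=0$, which holds whp. For $j\ge0$, consider the interval on which $4^jx^2<f(t)\le4^{j+1}x^2$, if it is nonempty. Chebyshev's inequality for $D$ at its right endpoint shows that $\|b(t)\|^2\ge c4^jx^2$ throughout the interval, except with probability $C4^{-j}x^{-2}$. By (17) and Markov's inequality, the linear part of $\tilde F_k$ is then at most half its quadratic part, except with probability $C\sigma_L2^{-j}/x$. Outside these events, $\tilde F_k\ge cf$ on the interval.

Where $f\le x^2$, (17) gives $\tilde F_k-cf\ge-Cx^2$, except with probability $C\sigma_L/x$. Summing over $j$ and $k$, and rescaling $x$, proves (16).

*Step 3: shrinking the first coefficient can give a larger gain.* Take $x=C(1+\sigma_L)\ge1+\sigma_L$. Let $\Omega$ be the event that

- $\tilde F\ge cf-x^2$ on $[0,\tau]$;
- $|\omega_1^k|\le x$ for $0\le k\le K$, and $|\tilde\eta_1^k|\le x$ for $1\le k\le K$.

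For $C$ large, $\liminf P(\Omega)\ge1/2$. The event $\Omega$ is independent of $y=-\varsigma\chi$.

Work on $\Omega\cap\{y\ge C_1x\}$, where $C_1\ge16$ is a large constant with the same dependence as $C$. Discard events of vanishing probability. By (15) and Lemma 2(a), $\mathcal E(t)\ge-x^2-1$ for $t\le t^+$.

By Lemma 4, $U_k=-y+O(x)$, and $h_k=h_0+O(x)$ wherever $h_0\le2y$. There is an admissible $t\in[t^+,4t^+]$ with $h_0(t)=y+o(1)$. At that value,

$$\mathcal E(t)\le-Ky^2+O(xy).$$

At every $t\in[t^+,4t^+]$ with $h_0(t)\le y/4$, we have instead

$$\mathcal E(t)\ge-Ky^2/2-O(xy).$$

For $C_1$ large, it follows that $\hat t\in[t^+,4t^+]$ and $h_0(\hat t)>y/4$. Consequently

$$\sigma T_n=\hat\omega_1^0-h_0(\hat t)\le2x-y/4\le-2x.\tag{18}$$

The probability of this event has lower limit at least $\tfrac12P(\chi\le-C_1x/\varsigma)>0$.

*Step 4: conclusions.* The oracle statistic $T_n^o=\hat\omega_1^0/\sigma$ converges to $N(0,1)$. Part (1), Lemma 2 and Lemma 4 give $T_n\le T_n^o$ whp. On the event of Step 3, $|T_n^o|\le2x/\sigma$ and $T_n^o-T_n\ge4x/\sigma$. Hence $\limsup E\arctan T_n<0$, which is part (2).

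In the setting of part (3), $\sigma=\varrho=1$, and the choice of $u$ gives

$$\sigma_L=\frac{\kappa+1}{2\sqrt\kappa},\qquad\varsigma=\frac{\kappa-1}{2\sqrt\kappa}.$$

Thus $2x\ge2\sigma_L\ge\sqrt\kappa$. For $\kappa\ge2$, the ratio $x/\varsigma$ is bounded by a constant depending only on $a,K,c_*,c^*$. Part (3) now follows from (18). ∎
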